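# Optimal Rates for Informationally Robust Pricing with Unknown Smooth Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller with zero marginal cost faces $n$ risk-neutral buyers whose valuations are drawn independently from an unknown distribution on $[0,1]$. The density has Hölder smoothness $r\in(1,2]$, and revenue is strongly concave in price. Buyers know their valuations, share a common prior, and may observe arbitrary further signals. This paper shows that the smallest expected loss per buyer that can be guaranteed across all priors, signals, and equilibria, relative to monopoly pricing with known demand, is $n^{-\alpha(r)+o(1)}$, where
$$\alpha(r)=\frac{r}{2r+1}+\min\left\{\frac{r^2}{2r+1},\frac{r}{r+1}\right\}.$$
Ex post mechanisms attain only the exponent $2r/(2r+1)$. The optimal *total* loss diverges if $r$ is below the golden ratio and vanishes if $r$ is above it. At $r=2$ the exponent rises from $4/5$ to $16/15$, which exceeds even the parametric exponent $1$.

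---

A monopolist who does not know her demand curve can estimate it from the bids she receives. Ilya Segal (2003) shows how to do this optimally with an ex post mechanism, in which truthful bidding is dominant and no buyer regrets participating. With constant marginal cost, each buyer is quoted a price computed from the other bids, so the loss is that of a statistical estimation problem. Segal finds a loss per buyer of order $1/n$ in parametric models. For densities with $r$ derivatives he obtains $n^{-2r/(2r+1)}$, up to logarithms. He also conjectures that ex post mechanisms are optimal for a seller who fears the worst about the buyers' information.

How far can such a seller improve on these rates? This paper answers the question when buyers have a common prior, marginal cost is zero, revenue is strongly concave, and $1<r\le2$. There is a finite mechanism, depending on neither the prior nor the signals, that loses at most $n^{-\alpha(r)}$ per buyer in every equilibrium, up to logarithms. Conversely, no mechanism achieves a larger exponent, even if the seller knows the prior and the information structure and selects the equilibrium. Under common priors, therefore, Segal's rates can be improved by a power of $n$, and the power is determined exactly.

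The mechanism asks each buyer for a bid and a long list of numbers. Side payments tie the frequencies in a buyer's list to the distribution of his bid. If the lists are noisy just below the monopoly price, the seller can profitably discriminate on them. If they are not, they measure demand far more accurately than bids do. The lower bound uses a public signal that makes valuations independent while *lowering* expected monopoly profit below its level under the true distribution.

The closest earlier work concerns the foundations of ex post mechanisms. Kim-Sau Chung and Jeffrey C. Ely (2007) prove that a dominant-strategy auction is maxmin optimal under a regularity condition when beliefs need not come from a common prior. They also show by example that a common prior cannot always rationalize that auction. Takuro Yamashita (2018) studies auctions with a common prior and additional signals, and gives conditions under which the second-price auction is rate-optimal. Nir Bachrach et al. (2026) find dominant-strategy auctions to be maxmin optimal when the seller knows expected order statistics. In the present pricing problem, such mechanisms are not even rate-optimal. Lower bounds for pricing from samples, such as those of Zhiyi Huang, Yishay Mansour, and Tim Roughgarden (2018), constrain ex post pricing but do not cover the mechanisms allowed here.

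Two methods are borrowed. Bounding equilibrium revenue through a fixed family of deviations, and dualizing the bound, is the approach of Songzi Du (2018) and Benjamin Brooks and Du (2024). Lemma 2 adapts it to buyers who know their valuations. The lower bound uses moment matching, as in Oleg Lepski, Arkadi Nemirovski, and Vladimir Spokoiny (1999) and T. Tony Cai and Mark G. Low (2011). Statistical closeness does not suffice here, because a seller can stake large sums on rare events (Jacques Crémer and Richard P. McLean, 1988). The joint distribution of valuations must be reproduced exactly.

Section I gives the model, and Section II the ex post benchmark. Section III states the main results, which Sections IV and V prove. Section VI concludes. Two estimation lemmas are proved in the Appendix.

## I. Setup

There are $n$ buyers with unit demands and quasilinear utilities. Production is costless. For a distribution $F$ on $[0,1]$ with density $f$, write
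$$\pi_F(p)=p(1-F(p)),\qquad \pi_F^*=\max_p\pi_F(p).$$
Fix $r\in(1,2]$ and $M\ge2$. The class $\mathcal F_r$ consists of the distributions satisfying, throughout $[0,1]$,
$$f\le M,\qquad |f'|\le M,\qquad |f'(v)-f'(v')|\le M|v-v'|^{r-1},\qquad \pi_F''\le-1/M.$$
Each has a unique optimal price $p^*$, and $\kappa^*=-\pi_F''(p^*)$ lies in $[1/M,3M]$.

An *environment* consists of a prior on $\mathcal F_r$ and an information structure. First $F$ is drawn from the prior, and then $v_1,\dots,v_n$ are drawn independently from $F$. Buyer $i$ observes $v_i$ and a signal. The signals may be arbitrarily correlated with each other, with $F$, and with the valuations. Their joint law with these variables is common knowledge among the buyers.

A *mechanism* maps message profiles to allocation probabilities and payments $t_i$. Each buyer must have a message that ensures he pays nothing. The *loss* in a Bayes–Nash equilibrium is
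$$E\pi_F^*-\frac1n\sum_iEt_i.$$
Let $L_n$ be the infimum, over mechanisms with finite message sets, of the supremum of the loss over environments and equilibria. Such mechanisms have equilibria whenever the signal sets are finite (Paul R. Milgrom and Robert J. Weber, 1985).

An *ex post mechanism* is a direct mechanism that is dominant-strategy incentive compatible and ex post individually rational. Let $L_n^{\rm ex}$ be the corresponding minimax loss for these mechanisms under truthful bidding.

Throughout, $n$ is large, and
$$h=n^{-1/(2r+1)},\qquad \ell=\lceil\log^2n\rceil,\qquad k=\lfloor n/4\rfloor.$$
Positive constants $c,C$ depend only on $r,M$ unless stated otherwise, and may change between lines. The notation $A\lesssim B$ means $A\le C\ell^CB$. An event has *overwhelming probability* if the probability of its complement vanishes faster than every power of $n$, uniformly over the laws considered. Such complements can be ignored in expectations of polynomially bounded variables.

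## II. The Rate for Ex Post Mechanisms

This section uses standard statistical arguments. It fixes the benchmark and introduces two objects needed later. The first is a preliminary estimate of the optimal price.

**LEMMA 1:** *From $k$ valuations, rounded down to multiples of $n^{-20}$, one can compute $\hat p\in[c,1-c]$ and $\hat\kappa\in[1/M,3M]$ such that for every $F\in\mathcal F_r$,*
$$E\exp\big(c|\hat p-p^*|/h^r\big)\le Cn. \tag{1}$$
*With overwhelming probability, $|\hat p-p^*|\le\ell h^r$ and $|\hat\kappa-\kappa^*|\le C\ell h^{r-1}$.*

The second is a family of distributions that are hard to distinguish. Let $\varphi_0$ be smooth, supported in $[-1,1]$, and equal to the identity on $[-1/2,1/2]$. Put
$$U(p)=h\,\varphi_0\!\left(\frac{p-1/2}{h}\right),\qquad u(p)=-\big(U(p)/p\big)',\qquad \bar\theta=c_1h^r,$$
where $c_1$ is a small constant. The function $u$ is bounded uniformly in $n$, integrates to zero, and vanishes when $|p-1/2|>h$. For $|\theta|\le\bar\theta$, the density $1+\theta u$ belongs to $\mathcal F_r$. Its revenue curve is $p(1-p)+\theta U(p)$, with optimal price $(1+\theta)/2$ and profit $(1+\theta^2)/4$.

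**PROPOSITION 1:** *The ex post loss satisfies*
$$cn^{-2r/(2r+1)}\le L_n^{\rm ex}\lesssim n^{-2r/(2r+1)}.$$
*Even within the parametric family $f(v)=1+\theta(1-2v)$, $|\theta|\le1/4$, every ex post mechanism has worst-case loss at least $c/n$. Each lower bound holds under a two-point prior that depends on $n$ but not on the mechanism.*

PROOF:

Quoting each buyer the price $\hat p$ computed from $k$ other bids gives the upper bound.

For the lower bound, put equal weight on the densities $1\pm\bar\theta u$. Given $\mathbf v_{-i}$, an ex post mechanism earns no more from buyer $i$ than some lottery over posted prices. By strong concavity, the losses of any price under the two densities sum to at least $c\bar\theta^2$. The Kullback–Leibler divergence between the two laws of $\mathbf v_{-i}$ is at most $Cn\bar\theta^2h\le C$. The minimum of their densities therefore has integral at least $e^{-C}/2$ (Alexandre B. Tsybakov, 2009, Lemma 2.6). So the loss is at least $c\bar\theta^2$.

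In the parametric family, $\pi_F'(1/2)=-\theta/4$, and the same argument applies to $\theta=\pm n^{-1/2}$. ∎

## III. The Optimal Rate

The main results are an upper and a lower bound with the same exponent,
$$\alpha(r)=\frac{r}{2r+1}+\min\left\{\frac{r^2}{2r+1},\frac{r}{r+1}\right\}.$$

**PROPOSITION 2:** *Let $1<r\le2$. For every large $n$ there is a finite mechanism, depending only on $n,r,M$, whose loss is at most $C(\log n)^Cn^{-\alpha(r)}$ in every equilibrium of every environment.*

**PROPOSITION 3:** *Let $1<r\le2$ and $\eta>0$. For every large $n$ there is an environment in which every equilibrium of every mechanism, finite or not, has loss at least $n^{-\alpha(r)-\eta}$. Its prior has finite support, and its only signal is public and takes finitely many values.*

Together they give $L_n=n^{-\alpha(r)+o(1)}$. The two terms in the minimum coincide at the golden ratio $r_0=(1+\sqrt5)/2$, where $\alpha(r_0)=1$.

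| Smoothness | Ex post exponent | Optimal exponent | Total loss $nL_n$ |
|---|---|---|---|
| $1<r<r_0$ | $\frac{2r}{2r+1}$ | $\frac{r(r+1)}{2r+1}$ | diverges |
| $r_0<r<2$ | $\frac{2r}{2r+1}$ | $\frac r{2r+1}+\frac r{r+1}$ | vanishes |
| $r=2$ | $4/5$ | $16/15$ | $n^{-1/15+o(1)}$ |

Since $\alpha(r)>2r/(2r+1)$, the mechanism of Proposition 2 guarantees strictly more than the best ex post profit under the two-point prior on $1\pm\bar\theta u$, for all large $n$. This contradicts Segal's conjecture when information structures are required to have a common prior. For $r>r_0$, its worst-case loss over the whole class is eventually smaller than that of any ex post mechanism over the one-parameter family in Proposition 1.

The exponent can be read informally as follows. Bids locate the optimal price to within $\delta\approx h^r$. Across this remaining interval, the seller extrapolates demand from a window of width $W\ge\delta$ lying just below it. Extrapolation misstates profit by $\delta W^r$. One buyer more or fewer in the window changes the estimate by $\delta/(nW)$. The lists remove enough noise that only these two errors matter, and minimizing their sum over $W\ge\delta$ gives $n^{-\alpha(r)}$.

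## IV. A Mechanism That Attains the Rate

### A. *Bids and lists*

Let $N=n^{10}$ and $K=N\ell$. The *grid* consists of the multiples of $N^{-2}$ in $[0,1]$. Buyer $i$'s message $\omega_i=(b_i,a_i)$ consists of a bid $b_i$ on the grid and an ordered list $a_i$ of at most $K$ grid points, with repetitions allowed. A list with $K$ entries is *full*. Let $a_i^+$ be the list with $b_i$ appended, or $a_i$ itself if it is full.

A *test function* for buyer $i$ is a real function $\phi(a_i,\omega_{-i})$ that vanishes when $a_i$ is empty. It does not depend on $b_i$. Define
$$\nabla\phi=N\big[\phi(a_i^+,\omega_{-i})-\phi(a_i,\omega_{-i})\big].$$

The mechanism is specified by test functions $q_i$ and $t_i$, with $q_i$ taking values in $[0,1]$.

- With probability $1-1/N$, buyer $i$ pays $t_i$ and receives the good with probability $q_i$.
- With probability $1/N$, a positive grid price is drawn uniformly, and he buys at that price if it does not exceed $b_i$.

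The second branch is the elicitation device of Gordon M. Becker, Morris H. DeGroot, and Jacob Marschak (1964). A zero bid with an empty list ensures a zero payment.

A *play* is a joint law of $F\in\mathcal F_r$ and $\omega$ under which, given $F$, the bids are independent draws from $F$ rounded down to the grid. It is *symmetric* if it is invariant under permutations of the buyers. It is *balanced* if
$$E\phi=E\nabla\phi\quad\text{for every buyer and every test function }\phi. \tag{2}$$
Let $V_i$ be the maximum of $E[b_i\nabla q]$ over test functions $q$ for buyer $i$ with values in $[0,1]$. In a symmetric play, write $V$ for the common value of the $V_i$.

**LEMMA 2:** *Suppose that every symmetric balanced play satisfies $V\ge E\pi_F^*-e$, where $e\ge0$. Then some mechanism of the above form has loss at most $e+3/N$ in every equilibrium of every environment.*

PROOF:

A buyer's bid affects his own outcome only in the second branch. Almost surely his unique optimal bid is his rounded valuation, so every equilibrium induces a play. He cannot gain by replacing $a_i$ with $a_i^+$, so $E[v_i\nabla q_i-\nabla t_i]\le0$. Since $|v_i-b_i|\le N^{-2}$ and $|\nabla q_i|\le N$,
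$$Et_i\ge E[t_i-\nabla t_i+b_i\nabla q_i]-1/N. \tag{3}$$

Consider the quantity
$$\frac1n\sum_iE[t_i-\nabla t_i+b_i\nabla q_i]-E\pi_F^*. \tag{4}$$
It is affine in $(q,t)$, and affine in the pair consisting of the law of $\omega$ and the number $E\pi_F^*$. These pairs form a compact convex subset of a Euclidean space, because the densities in $\mathcal F_r$ form a compact subset of $C^1$. The minimax theorem, which needs only one of the two convex sets to be compact, lets us exchange the supremum over $(q,t)$ with the minimum over plays.

Against an unbalanced play, scaling some $t_i$ makes (4) arbitrarily large. Against a balanced play, its supremum is $n^{-1}\sum_iV_i-E\pi_F^*$. Averaging a play over permutations preserves balance and weakly lowers $\sum_iV_i$, which is convex in the play. So this supremum is at least $-e$.

Hence some $(q,t)$ makes (4) at least $-e-1/N$ in all plays. Now apply (3), noting that revenue in the second branch is nonnegative. ∎

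### B. *What balance implies*

Fix a symmetric balanced play. Applying (2) to $1\{|a_i|\ge j\}$ gives $\Pr(|a_i|\ge j)=N\Pr(|a_i|=j-1)$ for $1\le j\le K$. Therefore
$$\Pr(a_i\text{ is full})=(1+1/N)^{-K}\le2^{-\ell}. \tag{5}$$

Let $I=[y,y')$, where $0<y\le y'\le1$ may depend on $\omega_{-i}$. Put $G(v)=(v-y)^+-(v-y')^+$ and
$$Y_i[y,y')=G(b_i)-\frac1N\sum_{v\in a_i}v1_I(v)-b_i1_I(b_i)1\{a_i\text{ is full}\},$$
where the sum counts repetitions. This variable is additive over adjacent intervals and lies between $-(\ell+1)$ and $y'-y$. It estimates without bias the effect of raising the price from $y$ to $y'$.

**LEMMA 3:** $E\big[Y_i[y,y')\mid\omega_{-i}\big]=E\big[y'1\{b_i\ge y'\}-y1\{b_i\ge y\}\mid\omega_{-i}\big]$.

PROOF:

Apply (2) to $N^{-1}\sum_{v\in a_i}v1_I(v)$ multiplied by an arbitrary function of $\omega_{-i}$. It shows that this sum has the same conditional mean as $b_i1_I(b_i)1\{a_i\text{ is not full}\}$. Finally, $G(b)-b1_I(b)=y'1\{b\ge y'\}-y1\{b\ge y\}$. ∎

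The next lemma is the central step. It bounds the noise in this estimate by the amount by which $V$ exceeds the revenue from posted prices. Let $z$ be the last entry of $a_i$, with $z=0$ for the empty list. For a price $p\in(0,1]$ depending on $\omega_{-i}$, define the number
$$\Delta(p)=V-E[p1\{z\ge p\}].$$
By (2) and (5),
$$\Delta(p)=V-E[p1\{b_i\ge p\}]+O(1/N). \tag{6}$$

**LEMMA 4:** *We have $\Delta(p)\ge0$. Suppose further that $[y,y']\subset[o+s_0,o+s_1]\subset(0,1)$, where $o$ depends on $\omega_{-i}$ and $s_0,s_1$ are constants. Let $H$ be twice continuously differentiable on $[s_0-s_1,\ell+1]$, with*
$$H(0)=0,\qquad -c_-\le H'\le c_+,\qquad 0\le H''\le c_2,$$
*where $c_-,c_+,c_2\in(0,n]$. Then*
$$EH\big(-Y_i[y,y')\big)\le c_+\Delta(y')+c_-\Delta(y)+2c_2\int_{s_0}^{s_1}\Delta(o+s)\,ds+O(n^{-8}).$$

PROOF:

Put $m=z-\nabla z$, which acts as a virtual valuation. Since $\nabla(zq)=b_i\nabla q+q\nabla z$, balance gives $E[b_i\nabla q]=E[qm]$ for every test function $q$. Define
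$$\beta_p=\nabla(z-p)^+-1\{z\ge p\}\nabla z.$$
This is a discrete analogue of the local time in Tanaka's formula, and it is nonnegative by convexity. Applying (2) to $(z-p)^+$ yields
$$E[1\{z\ge p\}m]=E[p1\{z\ge p\}]+E\beta_p.$$
Thus for every test function $q$ with values in $[0,1]$,
$$E\beta_p+E\big[(q-1\{z\ge p\})m\big]\le\Delta(p). \tag{7}$$
In particular, $0\le E\beta_p\le\Delta(p)$.

Let $T$ be the test function obtained by summing $v1_I(v)/N$ over all entries of the list except the last, and subtracting $G(z)$. When $a_i$ is not full,
$$T(a_i^+)=-Y_i[y,y'),\qquad \nabla T=z1_I(z)-\nabla G(z)=1_I(z)m-\beta_y+\beta_{y'}.$$
By (5), full lists contribute negligibly. Balance gives $EH(T(a_i^+))=(1+1/N)EH(T)$, which differs from $EH(T)$ by $O(n^{-8})$. Balance and Taylor's theorem give
$$EH(T)=E\nabla H(T)\le E[H'(T)\nabla T]+\frac{c_2}{2N}E(\nabla T)^2.$$

To bound the first term, use (7) twice:
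$$p=y',\qquad q=1\{z\ge y'\}+1_I(z)H'(T)^+/c_+;$$
$$p=y,\qquad q=1\{z\ge y\}-1_I(z)H'(T)^-/c_-.$$
Multiply these two inequalities by $c_+$ and $c_-$ and add. Since $H'(T)(\beta_{y'}-\beta_y)\le c_+\beta_{y'}+c_-\beta_y$, the first term is at most $c_+\Delta(y')+c_-\Delta(y)+O(n^{-8})$.

For the second term, $(\nabla T)^2\le2+2(\nabla G(z))^2$. If the list is not full, then $\beta_p=N|b_i-p|$ for $p$ between $z$ and $b_i$. Those $p$ that also lie in $I$ form an interval of length $|G(b_i)-G(z)|$ on one side of $b_i$. Hence
$$\frac{(\nabla G(z))^2}{N}\le2\int_I\beta_p\,dp\le2\int_{s_0}^{s_1}\beta_{o+s}\,ds.$$
Take expectations and use $E\beta_{o+s}\le\Delta(o+s)$. ∎

### C. *Estimating demand from the lists*

Set
$$\delta=\ell^2h^r,\qquad W=\max\{\delta,n^{-1/(r+1)}\},\qquad \varepsilon=\delta W^r.$$
Then $\varepsilon\lesssim n^{-\alpha(r)}$, and for large $n$,
$$\delta\le W\le n^{-1/3}\le h,\qquad \frac1{nW}\le W^r,\qquad n^2W^3\delta^2\ge n^{1/20}. \tag{8}$$
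The last inequality follows from $\delta\ge n^{-2/5}$ and $W\ge n^{-1/(r_0+1)}$.

Choose four disjoint groups $S_0,S_1,S_2,S_3$ of $k$ buyers each. The groups serve only in the analysis. Compute $\hat p,\hat\kappa$ from the bids in $S_0$, and take as origin the price
$$o=\hat p-\delta/(6M^2).$$
For $i\notin S_0$, let $Y_i(s)=Y_i[o,o+s)$ if $s\ge0$, and $Y_i(s)=-Y_i[o+s,o)$ if $s<0$. Let $P_i(s)=g_is-\kappa_is^2/2$ be the quadratic that agrees with $Y_i$ at $0,-W,-2W$. Explicitly,
$$g_i=\frac{Y_i(-2W)-4Y_i(-W)}{2W},\qquad \kappa_i=\frac{2Y_i(-W)-Y_i(-2W)}{W^2}.$$
Put $Z_i=|Y_i(-W)|+|Y_i(-2W)|$ and $Q=EZ_i^2$. Then
$$Z_i\le C\ell,\qquad |g_i|\le 2Z_i/W,\qquad |P_i(s)|\le C(\delta/W)Z_i\quad(0\le s\le\delta). \tag{9}$$
A bar with subscript $j$ denotes an average over $S_j$.

A *statistic* $X_i$ is a finite linear combination of the $Y_i(s)$, with coefficients that may depend on the bids in $S_0$. Its *population version* $X_{i,F}$ replaces $Y_i(s)$ by
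$$Y_F(s)=(o+s)\Pr\nolimits_F(b\ge o+s)-o\Pr\nolimits_F(b\ge o),$$
where $b$ is a fresh rounded draw from $F$. This defines $g_F,\kappa_F,P_F$. Rounding changes revenue by $O(N^{-2})$, and the second-order Taylor remainder of $\pi_F$ at $o$ is $O(|s|^{r+1})$. So for all $F\in\mathcal F_r$, all realizations of $o$, and $0\le s\le\delta$,
$$\begin{gathered}g_F=\pi_F'(o)+O(W^r),\qquad \kappa_F=-\pi_F''(o)+O(W^{r-1}),\\ P_F(s)=Y_F(s)+O(\varepsilon)=\pi_F(o+s)-\pi_F(o)+O(\varepsilon).\end{gathered} \tag{10}$$

The lists need not be independent given $F$. Nevertheless, for statistics of distinct buyers outside $S_0$,
$$E\prod_iX_i=E\prod_iX_{i,F}. \tag{11}$$
To see this, use Lemma 3 to replace the factors, one at a time, by functions of bids. This is allowed because the other factors are functions of $\omega_{-i}$. Then condition on $F$ and the bids in $S_0$.

Expanding the product gives $E\prod_i(1+X_i)=E\prod_i(1+X_{i,F})$. Suppose all $X_i$ and $X_{i,F}$ are at least $-1/2$. Markov's inequality then shows that, with probability at least $1-e^{-\ell}$,
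$$\sum_i(X_i-X_i^2)\le\sum_i\log(1+X_i)\le\ell+\log E\exp\Big(\sum_iX_{i,F}\Big). \tag{12}$$

The Appendix uses (11) and (12) to show that a Newton step computed from $S_1$ is nearly optimal when evaluated on $S_2$.

**LEMMA 5:** *There is $x\in\{0,\delta/n^2,2\delta/n^2,\dots,\delta\}$, determined by the messages in $S_0\cup S_1$, such that*
$$E\bar P_2(x)\ge E[\pi_F^*-\pi_F(o)]-C\ell^C\varepsilon-n^{-c}(\delta/W)Q.$$

PROOF OF PROPOSITION 2:

By Lemma 2, it suffices to show that $\Gamma=E\pi_F^*-V\lesssim\varepsilon$ in every symmetric balanced play. Assume $\Gamma\ge0$, since otherwise there is nothing to prove. Fix $i\in S_3$ and put $A=\Delta(o+x)\ge0$. By (6), Lemma 1, and $V\le E\pi_F^*$,
$$\Delta(o+s)\le C(s^2+\delta^2)\qquad(-2W\le s\le\delta). \tag{13}$$

First we bound the noise $Q$. Apply Lemma 4 with $H(t)=t^2$ to the intervals $[o+s,o+x)$ for $s=0,-W,-2W$. We may take $c_+=2(\ell+1)$, $c_-=6W$, and $c_2=2$. Each of $Y_i(-W)$ and $Y_i(-2W)$ is a difference of two of the resulting variables, so (13) gives
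$$Q\le C(\ell A+W^3). \tag{14}$$

Next fix $\lambda$ with $\ell^{-2}\le\lambda\le W/(\delta\ell^2)$, and let
$$H(t)=t-\lambda^{-1}\log(1+\lambda t).$$
Lemma 4 applies to $[o,o+x)$ with $c_+=\min\{1,\lambda(\ell+1)\}$, $c_-=2\lambda\delta$, and $c_2=4\lambda$. Since $\lambda\delta^3\le W\delta^2\le\varepsilon$, it gives
$$EH(-Y_i(x))\le c_+A+C\varepsilon. \tag{15}$$
By Lemma 3 and (6),
$$EY_i(x)=V-A-E\pi_F(o)+O(1/N). \tag{16}$$

Now we compare $S_3$ with $S_2$. For fixed $s\in[0,\delta]$, apply (12) to the statistics $-\lambda Y_j(s)$, $j\in S_3$, together with $\lambda P_j(s)$, $j\in S_2$. These statistics and their population versions are at least $-1/2$, by (9), (10), $Y_j(s)\le\delta$, and $|Y_F(s)|\le C\delta$. By (10), the population versions sum to at most $Ck\lambda\varepsilon$ for every $F$. A union bound over the $n^2+1$ possible values of $x$ shows that, with overwhelming probability,
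$$\frac1k\sum_{j\in S_3}\big[Y_j(x)+H(-Y_j(x))\big]\ge\bar P_2(x)-\frac\lambda k\sum_{j\in S_2}P_j(x)^2-C\varepsilon-\frac\ell{k\lambda}.$$

Take expectations. By (9), the term with squares has mean at most $C\ell^{-2}(\delta/W)Q$. Substituting (14)–(16) and Lemma 5, and using $\delta W^2\le\varepsilon$, we obtain
$$\Gamma+(1-c_+)A\le C\ell^C\Big(\varepsilon+\frac1{n\lambda}\Big)+\frac C\ell\,\frac\delta W\,A. \tag{17}$$

We use this inequality twice. At $\lambda=\ell^{-2}$, we have $c_+\le2/\ell$, so the last term is absorbed on the left and $A\lesssim\varepsilon+1/n$. At $\lambda=W/(\delta\ell^2)$, we use only $c_+\le1$. Since $A$ does not depend on $\lambda$,
$$\Gamma\lesssim\varepsilon+\frac\delta{nW}+\frac\delta W\Big(\varepsilon+\frac1n\Big)\lesssim\varepsilon,$$
where the last step is (8). ∎

## V. No Mechanism Has a Larger Exponent

It suffices to prove a lower bound $cn^{-\alpha(r)-4\eta}$ for every $\eta\in(0,1/5)$. Fix such an $\eta$ and an odd integer $D>2/\eta$. Constants in this section may also depend on $\eta$ and $D$.

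### A. *A two-parameter family*

Set
$$d=n^{-\eta}h^r,\qquad w=\begin{cases}d,&r\le r_0,\\ n^{-1/(r+1)},&r>r_0,\end{cases}\qquad \bar y=c_1dw^r,\qquad y_1=n^{-\eta}\bar y.$$
Then $d\le w=o(h)$, $y_1=o(d^2)$, and $y_1\ge c_1n^{-\alpha(r)-4\eta}$.

Let $\psi_0$ be a smooth probability density supported in $[-1,1]$, and put $\psi(v)=d^{-1}\psi_0((v-1/2)/d)$. With $u$ as in Section II, define
$$f_{\theta,y}=1+\theta u+y(\psi-1),\qquad \Lambda_{\mathbf v}(\theta,y)=\prod_if_{\theta,y}(v_i).$$
The parameter $\theta$ moves the optimal price, and $y$ adds mass near $1/2$. For $j=0,\dots,D$, let
$$\theta_j=8d(2j-D),\qquad \mu_j=2^{-D}\binom Dj,\qquad e_j=(-1)^{j+(D+1)/2}.$$

The added mass raises profit if the optimal price is below it, and lowers profit otherwise. Precisely, uniformly over $|y|\le y_1$, the monopoly profit of $f_{\theta_j,y}$ is
$$\frac{1+\theta_j^2}{4}-\frac y4\operatorname{sgn}\theta_j+o(y_1). \tag{18}$$
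Indeed, $y$ changes revenue at $p$ by $yp[\int_p^1\psi-(1-p)]$. By strong concavity at $y=0$, every maximizer stays within $O(\sqrt{y_1})=o(d)$ of $(1+\theta_j)/2$. In that neighborhood $\int_p^1\psi=1\{\theta_j<0\}$ and $p=1/2+o(1)$.

The signs $e_j$ are uncorrelated with low powers of $\theta_j$, but correlated with its sign:
$$\sum_j\mu_je_j\theta_j^a=0\quad(0\le a<D),\qquad \gamma:=\sum_j\mu_je_j\operatorname{sgn}\theta_j=2^{1-D}\binom{D-1}{(D-1)/2}>0. \tag{19}$$
The first sum is a $D$th finite difference. The second follows from $\sum_{j\le m}(-1)^j\binom Dj=(-1)^m\binom{D-1}m$.

### B. *From matched moments to a public signal*

Call a linear functional $\mathcal L$ on polynomials in $(\theta,y)$ *null* if it satisfies two conditions:

- It annihilates all polynomials of total degree below $D$.
- It is a linear combination of evaluations of the polynomial and of its derivative $y_1\partial_y$ at points $(\theta_j,y)$ with $|y|\le y_1$, and the absolute coefficients sum to $O(1)$.

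**LEMMA 6:** *There is a finitely supported prior on $\mathcal F_r$ whose induced density $\bar\Lambda$ of valuations satisfies $|\mathcal L\Lambda_{\mathbf v}|\le n^{-2}\bar\Lambda(\mathbf v)$ for every null $\mathcal L$, all large $n$, and all $\mathbf v\in[0,1]^n$.*

PROOF:

Let $\chi_0$ be smooth, with $1_{[-1,1]}\le\chi_0\le1_{[-2,2]}$. Let $\chi_s(v)$ be $\chi_0((v-1/2)/s)$ minus its integral over $[0,1]$. Then $\chi_s(v)\ge1\{|v-1/2|\le s\}-4s$. For a large constant $C_1$, consider the densities $1+\zeta$, where
$$\zeta=\pm\bar\theta u+C_1\bar\theta^2\chi_h+\begin{cases}\pm\bar y(\psi-1),&r\le r_0,\\ \|\psi_0\|_\infty(\bar y/d)\chi_w,&r>r_0.\end{cases}$$
Apart from constants, each term is a smooth bump of some width $s\to0$ and height $O(c_1s^r)$. So these densities lie in $\mathcal F_r$ when $c_1$ is small and $n$ is large. Give them equal prior weights.

Fix $\mathbf v$ and *complex* $\theta,y$ with $|\theta|\le\bar\theta$ and $|y|\le\bar y$. Write $z=\theta u+y(\psi-1)$, and let $B$ be the number of valuations within $h$ of $1/2$. Choose the signs in $\zeta$ to agree with those of $\sum_iu(v_i)$ and $\sum_i(\psi(v_i)-1)$. Then
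$$\sum_i\zeta(v_i)\ge\sum_i\operatorname{Re}z(v_i)+C_1\bar\theta^2B-O(1).$$
Here we used $n\bar\theta^2h=c_1^2$. When $r>r_0$, we also used $\psi\le\|\psi_0\|_\infty(\chi_w+4w)/d$ and $n\bar y\le n\bar yw/d=c_1$.

Both $z$ and $\zeta$ are $O(\bar\theta)$ within $h$ of $1/2$, and $O(n^{-1/2})$ elsewhere. Hence
$$\sum_i\big(|z(v_i)|^2+\zeta(v_i)^2\big)\le C\bar\theta^2B+O(1),$$
where for large $n$ the constant $C$ does not depend on $C_1$. Take $C_1\ge C$. The inequalities $\log|1+z|\le\operatorname{Re}z+|z|^2/2$ and $\log(1+\zeta)\ge\zeta-\zeta^2$ give
$$|\Lambda_{\mathbf v}(\theta,y)|\le C\bar\Lambda(\mathbf v).$$

By Cauchy's estimates, every coefficient of $\Lambda_{\mathbf v}$, viewed as a polynomial in $\theta/\bar\theta$ and $y/\bar y$, has modulus at most $C\bar\Lambda(\mathbf v)$. At the evaluation points both ratios are $O(n^{-\eta})$, and $y_1/\bar y=n^{-\eta}$. Only terms of degree at least $D$ contribute to $\mathcal L\Lambda_{\mathbf v}$. Their total is $O(n^{-\eta D})\bar\Lambda(\mathbf v)$, and $\eta D>2$. ∎

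A *decomposition* is a finite mixture of product densities on $[0,1]^n$. Their marginals need not be identical or belong to $\mathcal F_r$. Its *value* is the weighted average of $n^{-1}\sum_i\pi^*_{F_i}$ over its components, where the $F_i$ are the marginals of a component.

**LEMMA 7:** *Let $\Lambda^0$ be the density of valuations under a finitely supported prior on $\mathcal F_r$. Suppose a decomposition has density $\Lambda^1\le\Lambda^0+n^{-2}\bar\Lambda$, and its value is at least $\Gamma$ below that prior's expected monopoly profit. Then in some environment with a finitely supported prior and a finite public signal, every equilibrium of every mechanism has loss at least $(\Gamma-n^{-2})/2$.*

PROOF:

Mix the given prior equally with that of Lemma 6. The density of valuations is
$$\tfrac12(\Lambda^0+\bar\Lambda)=\tfrac12\Lambda^1+\tfrac12(1-n^{-2})\bar\Lambda+\tfrac12(\Lambda^0-\Lambda^1+n^{-2}\bar\Lambda).$$
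The last term is nonnegative and has mass $n^{-2}/2$. Split the first two terms into their product components, and treat the last as one further component. Given $\mathbf v$, announce a component with probability proportional to its weighted density at $\mathbf v$. Conditional on the announcement, valuations have exactly that component's distribution.

After a product component is announced, buyer $i$'s beliefs about the others do not depend on $v_i$. His interim allocation and payment thus form an incentive compatible and individually rational single-buyer mechanism. Its revenue is at most $\pi^*_{F_i}$ (Roger B. Myerson, 1981). After the last component is announced, participation bounds his expected payment by one. Averaging gives the claim. ∎

### C. *The decompositions*

PROOF OF PROPOSITION 3:

By Lemmas 6 and 7, it suffices to find a prior and a decomposition with $\Gamma\ge cy_1$ such that $\Lambda^1(\mathbf v)-\Lambda^0(\mathbf v)=\mathcal L\Lambda_{\mathbf v}$ for a null $\mathcal L$.

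*Case 1: $r\le r_0$.* Here $y_1=o(d^{r+1})$, so the densities $f_{\theta_j,\pm y_1}$ belong to $\mathcal F_r$. Let the prior choose $j$ with probability $\mu_j$ and, independently, $y=\pm y_1$ with equal probabilities. Let the decomposition choose $j$ in the same way but set $y=e_jy_1$. The difference of densities is
$$\tfrac12\sum_j\mu_je_j\big[\Lambda_{\mathbf v}(\theta_j,y_1)-\Lambda_{\mathbf v}(\theta_j,-y_1)\big].$$
This functional is null by (19). By (18), $\Gamma=(\gamma/4+o(1))y_1$.

*Case 2: $r>r_0$.* Now the perturbations we need may lie outside $\mathcal F_r$. Let the prior choose $f_{\theta_j,0}$ with probability $\mu_j$. The decomposition will still vary $y$. It cancels the resulting correlation by occasionally singling out one buyer.

Let $t_1,\dots,t_D\in(-1,0)$ and $\nu_1,\dots,\nu_D>0$ be the nodes and weights of Gauss–Legendre quadrature on $[-1,0]$. For every polynomial $R$ of degree below $D$, integrating $((1+t)R(t))'$ gives
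$$R(0)=\sum_l\nu_l\big[R(t_l)+(1+t_l)R'(t_l)\big].$$
For $\rho\in(0,1]$, Lagrange interpolation at these nodes gives
$$\tfrac14[R(\rho)+R(-\rho)]-\tfrac12R(0)=\rho^2\sum_l\nu_l\sigma_lR(t_l),$$
where the $\sigma_l$ do not depend on $R$, and $|\sigma_l|\le C_D$ uniformly in $\rho$. Taking $R=1$ shows $\sum_l\nu_l\sigma_l=0$.

Put $\beta=2C_D\rho^2$ and $\tau=2ny_1=2c_1n^{-\eta}d/w$, so that $\tau\to0$. The two identities combine to give
$$\begin{aligned}R(0)={}&\tfrac14[R(\rho)+R(-\rho)]+(\tfrac12-\beta)R(0)\\&+\sum_l\nu_l\big[\beta-\rho^2\sigma_l-\tau\beta(1+t_l)\big]R(t_l)\\&+\sum_l\tau\beta\nu_l(1+t_l)\big[R(t_l)+R'(t_l)/\tau\big].\end{aligned} \tag{20}$$
For small fixed $\rho$ and large $n$, the weights on the right are nonnegative and sum to one. Those in the last two lines sum to $\beta$.

For each $j$, substitute $R(t)=\Lambda_{\mathbf v}(\theta_j,y_1t)$ into the right side of (20). Every term $R(t)$ is a product density. Moreover,
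$$R(t)+\frac{R'(t)}\tau=\frac1n\sum_if_{\theta_j,\,y_1t+1/2}(v_i)\prod_{i'\ne i}f_{\theta_j,\,y_1t}(v_{i'}).$$
This is a mixture of $n$ product densities, each with one exceptional buyer. His marginal is a valid density, since it is at least $1/2-o(1)$ everywhere.

Finally, replace the first term $\frac14[R(\rho)+R(-\rho)]$ by $\frac12R(e_j\rho)$, and average over $j$ with weights $\mu_j$. This defines the decomposition.

The functional giving $\Lambda^1-\Lambda^0$ has bounded coefficients, because the factors $\tau$ and $1/\tau$ cancel. Before the replacement it annihilates polynomials of degree below $D$, by (20). The replacement adds $\frac14e_j[R(\rho)-R(-\rho)]$ for each $j$, and the average of these terms also annihilates them, by (19). So the functional is null.

It remains to compare values, using (18). The first term lowers the value by $\gamma\rho y_1/8+o(y_1)$. The perturbations in the last two lines raise it by at most $\beta y_1/4+o(y_1)$. An exceptional buyer adds at most $1/n$ and appears with probability at most $\tau\beta$, contributing at most $2\beta y_1$. Therefore
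$$\Gamma\ge\big(\gamma\rho/8-3\beta-o(1)\big)y_1.$$
Since $\beta=2C_D\rho^2$, a sufficiently small fixed $\rho$ gives $\Gamma\ge cy_1$. ∎

## VI. Conclusion

With smooth demand, strongly concave revenue, and a common prior, the statistical rate of learning from bids is not the limit for a seller who insists on robustness to the buyers' information. For $1<r\le2$ the limit is $n^{-\alpha(r)+o(1)}$. Above the golden ratio, her expected loss across the entire market eventually falls below the profit from a single buyer.

The mechanism establishes what is possible and is not a practical proposal. Its message sets are enormous, its payments come from a minimax argument and may be large, and participation holds only in expectation. The proof uses risk neutrality and an exact common prior. The result of Chung and Ely (2007) indicates that some restriction on beliefs is essential.

Several questions remain open. The bounds leave a factor $n^{o(1)}$, so they do not decide whether the total loss vanishes at $r=r_0$. The guarantee at $r=2$ covers all smoother subclasses, but its exponent is not shown to be optimal for them. It would also be useful to know how much of the improvement survives a fixed bound on payments.

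## Appendix: Proofs of Lemmas 1 and 5

PROOF OF LEMMA 1:

Strong concavity gives $\pi_F(1/2)\ge1/(8M)$, while $\pi_F(p)\le\min\{p,M(1-p)\}$. So $p^*$ lies in $J=[1/(8M^2),1-1/(8M^2)]$.

Let $\hat\pi$ be the empirical revenue curve. At $n$ equally spaced points of $J$, estimate $\pi_F'$ and $\pi_F''$ by
$$\frac{\hat\pi(p+h)-\hat\pi(p-h)}{2h},\qquad \frac{\hat\pi(p+h)-2\hat\pi(p)+\hat\pi(p-h)}{h^2}.$$
The estimate of the $j$th derivative has bias $O(h^{r+1-j})$. It is an average of $k$ independent terms, each bounded by $Ch^{-j}$ and with second moment at most $Ch^{1-2j}$.

Divide its error by $h^{r+1-j}$. The result is a bounded bias plus a sum of independent centered terms of size $O(h^r)$ and total variance $O(1)$. The exponential of its absolute value thus has bounded mean. If $\mathcal E$ is the largest absolute normalized error over all points and both derivatives, then $Ee^{\mathcal E}\le Cn$.

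Let $\hat p$ minimize the absolute value of the estimated first derivative. Then $|\pi_F'(\hat p)|\le2\mathcal Eh^r+C/n$, so $|\hat p-p^*|\le M(2\mathcal E+1)h^r$. This proves (1).

Let $\hat\kappa$ be minus the estimated second derivative at $\hat p$, projected onto $[1/M,3M]$. Its error is at most $\mathcal Eh^{r-1}+C|\hat p-p^*|^{r-1}$. Markov's inequality gives the remaining claims. ∎

PROOF OF LEMMA 5:

Let $\xi=\bar g_1/\hat\kappa$ and $\xi_F=g_F/\hat\kappa$. Let $x$ be the point of $\{0,\delta/n^2,\dots,\delta\}$ nearest to $\xi$. Write $\vartheta=(nW)^{-1/2}$. By (8), $\vartheta\ge W\ge\delta$, and $\ell\vartheta\to0$.

*Step 1: Crude bounds.* Fix $s\in\{-W,-2W\}$ and $j\in\{1,2\}$. Since $-2W\le Y_i(s)\le2\ell$,
$$Y_i(s)^2\le2\ell\,(Y_i(s)+4W).$$
Also $|Y_F(s)|\le CW(W+|\hat p-p^*|)$, so $k\vartheta|Y_F(s)|\le C(1+|\hat p-p^*|/\delta)$. By (1), the exponential of this quantity has mean at most $Cn$. Applying (12) to $\pm\vartheta Y_i(s)$, $i\in S_j$, gives with overwhelming probability
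$$|\bar Y_j(s)|\le2\ell\vartheta\big(|\bar Y_j(s)|+4W\big)+\frac{2\ell}{k\vartheta}.$$
Hence $|\bar Y_j(s)|\lesssim W\vartheta$, and so
$$|\bar g_j|\lesssim\vartheta,\qquad |\bar\kappa_j|\lesssim\vartheta/W. \tag{A1}$$

*Step 2: Replacing $x$ by $\xi$.* The number $\pi_F'(p^*-\delta/(6M^2))/\hat\kappa$ lies between $\delta/(18M^4)$ and $\delta/2$. By (10), $\xi_F$ differs from it by at most $C(|\hat p-p^*|+h^r)$.

Apply (12) to $\pm\lambda'g_i/\hat\kappa$, $i\in S_1$. Here $\lambda'=c'/(kh^r)$, with $c'$ small enough for (1) to apply. These statistics and their population versions tend to zero uniformly, because they are $\lesssim1/(nW\delta)\le n^{-1/5}$. With overwhelming probability,
$$\frac\delta{18M^4}-\mathcal R\le\xi\le\frac\delta2+\mathcal R,\qquad \mathcal R=C\ell h^r+\frac{C\lambda'}k\sum_{i\in S_1}g_i^2.$$
Since $\ell h^r=o(\delta)$, (9) yields
$$|x-\xi|\lesssim\frac1{nW^2\delta}\cdot\frac1k\sum_{i\in S_1}Z_i^2+\frac\delta{n^2}.$$
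By (A1), the absolute slope of $\bar P_2$ between $x$ and $\xi$ is $\lesssim\vartheta^2/W=1/(nW^2)$. Consequently,
$$E|\bar P_2(x)-\bar P_2(\xi)|\lesssim\frac Q{n^2W^4\delta}+n^{-2}. \tag{A2}$$

*Step 3: Passing to population versions.* Expand
$$\bar P_2(\xi)=\frac{\bar g_2\bar g_1}{\hat\kappa}-\frac{\bar\kappa_2\bar g_1^2}{2\hat\kappa^2}.$$
Identity (11) applies to every term except the diagonal of $\bar g_1^2$. Thus
$$E\bar P_2(\xi)=E\left[\frac{g_F^2}{\hat\kappa}-\Big(1-\frac1k\Big)\frac{\kappa_Fg_F^2}{2\hat\kappa^2}\right]-E\left[\frac{\bar\kappa_2}{2\hat\kappa^2k^2}\sum_{i\in S_1}g_i^2\right].$$
By (10), $\kappa_F>0$, so the first expectation is at least $EP_F(\xi_F)$. By (9), (A1), and $\vartheta\ge\delta$, the second has absolute value
$$\lesssim\frac\vartheta W\cdot\frac Q{nW^2}+n^{-2}\le\frac Q{n^2W^4\delta}+n^{-2}.$$

*Step 4: The population Newton step.* On the event of overwhelming probability in Lemma 1, we have $|o-p^*|\le\delta$ and $\xi_F\in[0,\delta]$. By (10), $g_F=\kappa^*(p^*-o)+O(W^r)$ there. Hence
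$$|o+\xi_F-p^*|\lesssim\delta h^{r-1}+W^r.$$
The square of the right side is $O(\varepsilon)$. Indeed, $W^r\le h^r\le\delta$ gives $W^{2r}\le\varepsilon$. Also $2(r-1)\ge r(r-1)$ gives $h^{2r-2}\le\delta^{r-1}$, so $\delta^2h^{2r-2}\le\delta^{r+1}\le\varepsilon$. Using (10) once more,
$$EP_F(\xi_F)\ge E[\pi_F^*-\pi_F(o)]-C\ell^C\varepsilon.$$

Finally, $n^{-2}\le\varepsilon$, and (8) gives $1/(n^2W^4\delta)\le n^{-1/20}\delta/W$. Combining (A2) with Steps 3 and 4 proves the lemma. ∎
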